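# The Exact Limit in the Probabilistic Continuous Complexity Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the limit of the minimal probabilistic radius of adaptive information as the failure probability $\delta$ tends to $0$. For every Banach target space $G$ and every uniformly continuous solution operator, it is the minimal worst case radius with approximations allowed in the bidual $G^{**}$. The probabilistic continuous complexity conjecture, proved by Kon for uniformly convex $G$, thus holds for all compact problems, and for all problems with values in a dual space or an $L^1$ space. We characterize the spaces in which it always holds, and show that reflexivity is equivalent to its validity under every renorming. We also give sharp rates of convergence, including two-sided bounds for Gaussian measures at every $\delta$.

## 1. Introduction

This paper compares two ways of measuring the error in approximating a map $S:F_0\to G$ from $n$ adaptively chosen linear functionals. Here $F_0$ is the closed unit ball of a separable real Banach space $F$, and $G$ is a real Banach space. The minimal worst case radius $R^{\rm wor}(n)$ is the best error that can be guaranteed on all of $F_0$. Given a probability measure $\mu$ on $F_0$, the minimal probabilistic radius $R^{\rm prob}_\delta(n)$ is the best error that can be guaranteed outside a set of measure at most $\delta$. At the level of information, which is the only level treated here, the conjecture of [TWW, §8.5] reads

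$$\lim_{\delta\downarrow0}R^{\rm prob}_\delta(n)=R^{\rm wor}(n).\tag{1.1}$$

Heinrich [H] estimated probabilistic cardinalities for Sobolev imbeddings and compared them with the worst case. The strongest general result known to us is Kon's [K, Theorem 3]. It gives (1.1) when $S$ is bounded and linear, $G$ is uniformly convex, and $\mu$ is nonvanishing. Kon also gives an example on Wiener space in which the limit is half the worst case radius. The abstract of [K] describes uniform convexity as necessary, but the example shows only that it cannot simply be omitted. Recent comparisons of randomized and deterministic errors, such as [KNU], concern expected error and lose factors depending on $n$, so they do not decide (1.1).

We identify the limit with no hypothesis on $G$. Formal definitions are in Section 2. Our measures are *weakly nonvanishing*, a class which contains Kon's measures and the restrictions to $F_0$ of nondegenerate Gaussian measures and their mixtures. Let $R^{**}(n)$ be the minimal worst case radius of $S$ regarded as a map into $G^{**}$. For each kind of radius, the $\epsilon$-cardinality is the least $n$ for which that radius is at most $\epsilon$, or $\infty$ if there is none.

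**Theorem 1:** *Let $G$ be any Banach space, let $S:F_0\to G$ be uniformly continuous (not necessarily linear), and let $\mu$ be weakly nonvanishing. Then for every $n\ge0$,*

$$\lim_{\delta\downarrow0}R^{\rm prob}_\delta(n)=R^{**}(n),\qquad R^{\rm prob}_0(n)=R^{\rm wor}(n).$$

*For every $\epsilon>0$, the probabilistic $\epsilon$-cardinality converges to the $\epsilon$-cardinality associated with $R^{**}$.*

The second identity removes uniform convexity and linearity from [K, Theorem 1], for minimal radii. The first gives the following extension of [K, Theorem 3].

**Theorem 2:** *Under the hypotheses of Theorem 1, (1.1) holds in each of these cases:*

*(a) $S(F_0)$ is relatively compact;*

*(b) there is a norm one projection of $G^{**}$ onto $G$, for example if $G$ is reflexive, a dual space, or an $L^1$ space;*

*(c) $F$ is a Hilbert space and $S$ is linear.*

*In each case the probabilistic $\epsilon$-cardinality converges to the worst case one at every $\epsilon>0$, including its points of discontinuity.*

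A linear problem with finite worst case cardinality for all $\epsilon>0$ is compact (see [K, §6]). By (a), the conjecture holds for every such problem.

To describe the spaces in which it can fail, let $\operatorname{Rad}$ denote the Chebyshev radius in $G$. Let $\kappa(G)$ be the least $\kappa\ge1$ such that every bounded countable $C\subset G$ satisfies

$$\operatorname{Rad}C\le\kappa\,\sup\{\operatorname{Rad}C':C'\subset C\text{ finite}\}.$$

Two-point subsets show that $\kappa(G)\le2$.

**Theorem 3:** *(i) Fix $G$ and $n\ge1$. Then $\kappa(G)$ is the least $\kappa\geq1$ such that*

$$R^{\rm wor}(n)\le\kappa\lim_{\delta\downarrow0}R^{\rm prob}_\delta(n)$$

*for all $F,S,\mu$ as in Theorem 1. This remains true if we allow only $F=\ell_1$, linear $S$, and one fixed weakly nonvanishing $\mu$. In particular, (1.1) holds for all problems with values in $G$ if and only if $\kappa(G)=1$.*

*(ii) If $G$ is reflexive, then $\kappa(G)=1$ for every equivalent norm. Otherwise $\kappa(G)=2$ for some equivalent norm.*

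The argument of [K] gives no rate of convergence. Ours does, and in finite dimension the rate is independent of $n$, $S$ and both norms.

**Theorem 4:** *Let $\dim F=d<\infty$, let $\mu$ be normalized Lebesgue measure on $F_0$, and let $S$ be linear. For all $n$ and $0<\delta<1/e$,*

$$R^{\rm prob}_\delta(n)\ge\big(1-(e\delta)^{1/d}\big)R^{\rm wor}(n).$$

*For every $n<d$ there is such a problem with $R^{\rm wor}(n)=1$ and $R^{\rm prob}_\delta(n)\le1-\delta^{1/d}$.*

Next let $\gamma$ be a centered Gaussian measure with support $F$. Let $H_0$ be the closed unit ball of its Cameron–Martin space $H$. Write $W_n(T)$ for the minimal worst case radius on $F_0\cap TH_0$, with $W_n(T)=0$ for $T\le0$.

**Theorem 5:** *Let $\mu=\gamma(\,\cdot\mid F_0)$ and let $S$ be bounded and linear. For $0<\delta,\epsilon<1$ put*

$$\tau=\Big(2\log\frac1{\delta\gamma(F_0)}\Big)^{1/2},\qquad b=\Big(2\log\frac e{\gamma(\epsilon F_0)}\Big)^{1/2}.$$

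*Then for all $n$,*

$$(1-\epsilon)W_n(\tau-b)\le R^{\rm prob}_\delta(n)\le(1+\epsilon)W_n\big(\tau+b+\sqrt{n+1}\big)+\epsilon\|S\|.$$

*In particular, for fixed $n$, $R^{\rm prob}_\delta(n)-W_n(\sqrt{2\log(1/\delta)})\to0$ as $\delta\downarrow0$, uniformly over all $G$ and all $S$ with $\|S\|\le1$.*

**Corollary 6:** *Let $\gamma$ be Wiener measure on $F=\{f\in C[0,1]:f(0)=0\}$, let $G=C[0,1]$, and let $Sf(t)=\int_0^tf$. Then as $\delta\downarrow0$,*

$$\sup_{n\ge0}\big(R^{\rm wor}(n)-R^{\rm prob}_\delta(n)\big)\asymp(\log(1/\delta))^{-1/2}.$$

**Remark:** Reduction to finite dimensions, weak\* limits of functionals, and the use of radii of finite subsets all come from [K]. Our main additional device is to run a probabilistic method on deliberately shifted data. The shifts are chosen one at a time so that the final fibre contains little of the exceptional set. This produces a worst case method of the same cardinality.

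## 2. Background and Definitions

Let $B$ be the open unit ball of $F$, and let $\omega$ be the modulus of continuity of $S$. Since $F_0$ is bounded and convex, $S$ is bounded. A *flat* is a nonempty affine subspace $V$, and its *direction* is $V-V$. For a finite dimensional flat, $\lambda_V(Z)$ denotes the Lebesgue measure of $Z\cap V$ in $V$. On a single point we use counting measure.

**Definition 2.1:** An *information operator* of cardinality $n$ is a map $Nf=(y_1,\dots,y_n)$ with $y_i=L_i(y_1,\dots,y_{i-1})f$. The functionals $L_i(\cdot)\in F^*$ may depend arbitrarily on the earlier data. A *cell of level $i$* is a nonempty level set of $(y_1,\dots,y_i)$, and a *fibre* is a cell of level $n$.

Cells are closed flats, and $F$ is the cell of level $0$. Specifying $N$ amounts to choosing a functional for each cell of level less than $n$. Its level sets in that cell, called *slices*, are cells of the next level.

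**Definition 2.2:** For bounded $C\subset G$, let $\operatorname{Rad}C=\inf_{x\in G}\sup_{a\in C}\|a-x\|$, with $\operatorname{Rad}\emptyset=0$. Put

$$R(N,A)=\sup_{P\text{ a fibre of }N}\operatorname{Rad}S(P\cap A),\qquad R_n(A)=\inf_{\operatorname{card}N=n}R(N,A).$$

Define $\operatorname{Rad}^{**}$ and $R_n^{**}(A)$ in the same way, with $x$ ranging over $G^{**}$. Then $R^{\rm wor}(n)=R_n(F_0)$, $R^{**}(n)=R^{**}_n(F_0)$, and

$$R^{\rm prob}_\delta(n)=\inf\{R_n(A):A\subset F_0\text{ Borel},\ \mu(A)\ge1-\delta\}.$$

The following two facts hold for both $R_n$ and $R_n^{**}$. Separating the first functional gives

$$R_n(A)=\inf_{L\in F^*}\sup_yR_{n-1}(A\cap L^{-1}(y)).\tag{2.1}$$

Using the information $f\mapsto N((1-2\epsilon)f)$ gives

$$R_n(F_0)\le R_n((1-\epsilon)B)+\omega(2\epsilon),\qquad0<\epsilon<1/2.\tag{2.2}$$

For linear $S$ we allow any bounded $A\subset F$, and then $R_n(tA)=tR_n(A)$ for $t>0$.

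**Definition 2.3:** A Borel probability measure $\mu$ on $F_0$ is *weakly nonvanishing* if for each Borel $Z\subset B$ with $\mu(Z)=0$ there are finite dimensional flats $V_1\subset V_2\subset\cdots$, with dense union in $F$, such that $\lambda_{V_m}(Z)=0$ for all $m$.

Here are two sufficient conditions. In both, $E_1\subset E_2\subset\cdots$ are finite dimensional subspaces with dense union.

1. Suppose that for each $m$, on almost every coset of $E_m$, Lebesgue measure restricted to $B$ is absolutely continuous with respect to the conditional measure of $\mu$. If $\mu(Z)=0$, then $V_m=x+E_m$ works for $\mu$-almost every $x$.

2. Suppose that $\nu|_B\ll\mu$, where $\nu$ is a probability measure quasi-invariant under translations from $\bigcup E_m$. If $\mu(Z)=0$, then
$$\int\lambda_{x+E_m}(Z)\,d\nu(x)=\int_{E_m}\nu(Z-h)\,dh=0,$$
so $V_m=x+E_m$ works for $\nu$-almost every $x$.

The second condition covers nondegenerate Gaussian measures. Mixtures are covered too, since a null set of a mixture is null for some component.

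Kon's nonvanishing condition asks for the first property along every finite dimensional subspace, and so implies ours. In infinite dimension one does have to restrict the subspaces. Indeed, $\mu$ is carried by a proper $\sigma$-compact linear subspace, and its conditional measures along a vector outside that subspace are point masses.

**Definition 2.4:** A *shadow* of $N$ is an information operator $N'$ of the same cardinality, built as follows. To each cell $P$ of $N'$ we attach a cell $Q$ of $N$ with the same level and direction, starting with $P=Q=F$. We cut $P$ with the functional that $N$ uses on $Q$. To each slice of $P$ we then attach a slice of $Q$, which we are free to choose.

If the functional is constant on $Q$, it is constant on $P$, and the pair $(P,Q)$ is unchanged. We omit this trivial case from the constructions below.

## 3. Radii of Sets in the Bidual

The first lemma is a standard consequence of local reflexivity. The bidual plays a similar role for approximation numbers [ET].

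**Lemma 3.1:** *For bounded $C\subset G$,*

$$\operatorname{Rad}^{**}C=\sup\{\operatorname{Rad}C':C'\subset C\text{ finite}\}.$$

*If $C$ is relatively compact, then $\operatorname{Rad}^{**}C=\operatorname{Rad}C$.*

*Proof:* Let $C'$ be finite, $z\in G^{**}$ and $\eta>0$, and put $E=\operatorname{span}(C'\cup\{z\})$. Local reflexivity [LR] gives a linear map $E\to G$ of norm at most $1+\eta$ which fixes $E\cap G$. Using the image of $z$ as a center shows that $\operatorname{Rad}C'=\operatorname{Rad}^{**}C'$. In particular, the supremum is at most $\operatorname{Rad}^{**}C$.

If $r$ exceeds the supremum, the closed balls of radius $r$ in $G^{**}$ centered at points of $C$ have the finite intersection property. They are weak\* compact, so they have a common point, and $\operatorname{Rad}^{**}C\le r$. The last assertion follows by approximating $C$ with finite nets. $\square$

The next lemma is a variant of the semicontinuity result in [K, §7].

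**Lemma 3.2:** *Let $\Omega\subset B$ be open. Let $V,V_k$ be flats with $d(f,V_k)\to0$ for every $f\in V$. Then*

$$R_n^{**}(V\cap\Omega)\le\liminf_kR_n^{**}(V_k\cap\Omega).$$

*Proof:* Each finite subset of $V\cap\Omega$ is a limit of finite subsets of $V_k\cap\Omega$. The case $n=0$ therefore follows from Lemma 3.1 and the continuity of $S$.

Assume the result for $n-1$, and let $r$ exceed the lower limit. By (2.1), along a subsequence there are $L_k\in F^*$ with

$$R_{n-1}^{**}(V_k\cap L_k^{-1}(y)\cap\Omega)\le r\quad\text{for all }y.$$

The partition of $V_k$ into slices depends only on the restriction of $L_k$ to the direction $D_k$ of $V_k$, up to a nonzero scalar. By the Hahn–Banach theorem we may assume that either $L_k=0$ or $\|L_k\|=\|L_k|_{D_k}\|=1$. Since $F$ is separable, we may also assume that $L_k\to L$ weak\*. The limit is allowed to be zero.

Fix $g\in V$ and choose $g_k\in V_k$ with $g_k\to g$. Put

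$$V'=V\cap L^{-1}(Lg),\qquad V_k'=V_k\cap L_k^{-1}(L_kg_k).$$

For $f\in V'$ choose $f_k\in V_k$ with $f_k\to f$. Our normalization gives

$$d(f_k,V_k')=|L_k(f_k-g_k)|\longrightarrow|L(f-g)|=0.$$

By induction, $R_{n-1}^{**}(V'\cap\Omega)\le r$. Since $g$ was arbitrary, (2.1) completes the proof. $\square$

## 4. Proof of Theorems 1 and 2

In the next lemma, all Lebesgue measures are normalized by one Euclidean structure on $E$.

**Lemma 4.1:** *Let $V$ be a finite dimensional flat with direction $E$. Let $Z\subset F$ and $U\subset E$ be bounded Borel sets with $\lambda_V(Z)<\eta\lambda_E(U)$. For every $N$ there is an $N'$ of the same cardinality with the following property. To each fibre $P$ of $N'|_V$ there corresponds a fibre $Q$ of $N|_V$, with the same direction, such that*

$$\lambda_Q(Z)<\eta\,\lambda_{Q-P}(U).\tag{4.1}$$

*Consequently, if $u$ is uniformly distributed on $U\cap(Q-P)$, then for every $f\in P$ we have $f+u\in Q$ and $\Pr(f+u\in Z)<\eta$.*

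*Proof:* We build a shadow, intersecting all cells with $V$, and maintain (4.1) at each level. Cells which miss $V$ are cut arbitrarily. At level $0$, (4.1) is the hypothesis.

Suppose it holds for $(P,Q)$, and let $P'$ be a slice of $P$. Parametrize the slices $Q_t$ of $Q$ by signed Euclidean distance from one of them. The flats $Q_t-P'$ are then the slices of $Q-P$, parametrized in the same way. By Fubini's theorem,

$$\int\lambda_{Q_t}(Z)\,dt=\lambda_Q(Z)<\eta\lambda_{Q-P}(U)=\eta\int\lambda_{Q_t-P'}(U)\,dt.$$

Hence (4.1) holds for $(P',Q_t)$ for some $t$, and we attach that slice to $P'$.

The last assertion holds because translation by any $f\in P$ maps $Q-P$ onto $Q$ and preserves measure. $\square$

*Proof of Theorem 1:* The radius $R^{\rm prob}_\delta(n)$ is nondecreasing as $\delta\downarrow0$. Call its limit $\ell$.

*The upper bound for $\ell$.* Since $F$ is separable and complete, for each $\delta>0$ there is a compact $K\subset F_0$ with $\mu(K)\ge1-\delta$. Applying Lemma 3.1 on each fibre gives

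$$R_\delta^{\rm prob}(n)\le R_n(K)=R_n^{**}(K)\le R^{**}(n).$$

*The lower bound for $\ell$.* Choose Borel sets $A_k\subset F_0$ and operators $N_k$ of cardinality $n$ with

$$\mu(A_k)\ge1-2^{-k},\qquad R(N_k,A_k)\le\ell+1/k.$$

Put $Z_k=B\setminus A_k$. The set $Z=\limsup Z_k$ is $\mu$-null by the Borel–Cantelli lemma. Let $V_m$ be the flats given for $Z$ by Definition 2.3. Since $\lambda_{V_m}(B)<\infty$, dominated convergence gives $\lambda_{V_m}(Z_k)\to0$ as $k\to\infty$, for each $m$.

Fix $m$ and $0<\epsilon<1/2$, and let $\Omega=(1-\epsilon)B$. For large $k$, Lemma 4.1 applies to $N_k$, $V_m$ and $Z_k$, with $U=\epsilon F_0\cap(V_m-V_m)$ and $\eta=1$. For each resulting pair $(P,Q)$ and each $f\in P\cap\Omega$, there is $u\in U$ with $f+u\in Q\setminus Z_k$. As $f+u\in B$, this point lies in $Q\cap A_k$. Therefore

$$\operatorname{Rad}S(P\cap\Omega)\le\operatorname{Rad}S(Q\cap A_k)+\omega(\epsilon)\le\ell+1/k+\omega(\epsilon).$$

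Letting $k\to\infty$, we obtain

$$R_n^{**}(V_m\cap\Omega)\le R_n(V_m\cap\Omega)\le\ell+\omega(\epsilon).$$

Lemma 3.2 with $V=F$ gives $R_n^{**}(\Omega)\le\ell+\omega(\epsilon)$. By (2.2), letting $\epsilon\to0$, we get $R^{**}(n)\le\ell$.

*The case $\delta=0$.* Let $\mu(A)=1$ and $Z=B\setminus A$. Take flats $V_m$ for $Z$, and let $V_\infty$ be their union. Call a closed flat $Q$ *good* if $Q\cap V_\infty$ is dense in $Q$ and $\lambda_{Q\cap V_m}(Z)=0$ for all large $m$. Thus $F$ is good. If $Q$ is good, each nonempty relatively open subset of $Q\cap B$ has positive $\lambda_{Q\cap V_m}$-measure for large $m$. Hence

$$Q\cap B\subset\overline{Q\cap A}.\tag{4.2}$$

We claim that if $L$ is nonconstant on a good flat $Q$, then $Q\cap L^{-1}(y)$ is good for almost every $y$. The measure condition follows from Fubini's theorem, since $L$ is nonconstant on $Q\cap V_m$ for large $m$. For density, take $v$ in the direction of $Q\cap V_\infty$ with $Lv=1$. The map $f\mapsto f+(y-Lf)v$ is a continuous retraction of $Q$ onto the slice, and it maps $Q\cap V_\infty$ into itself. This proves the claim.

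Given $N$, we build a shadow in which every attached cell is good and has the form $Q=P+u$, starting with $u=0$. To a slice $P'$ we attach a good slice $P'+u+sv$ with $\|sv\|\le\epsilon/n$. At the last level $\|u\|\le\epsilon$, so (4.2) gives

$$(P\cap(1-\epsilon)B)+u\subset\overline{Q\cap A}.$$

Thus $R_n((1-\epsilon)B)\le R(N,A)+\omega(\epsilon)$. By (2.2), $R^{\rm wor}(n)\le R_0^{\rm prob}(n)$. The reverse inequality is trivial.

*Cardinalities.* If $R^{**}(n)\le\epsilon$, then $R_\delta^{\rm prob}(n)\le\epsilon$ for all $\delta>0$. If $R^{**}(n)>\epsilon$, then $R_\delta^{\rm prob}(n)>\epsilon$ for all small $\delta$. Since the radii are nonincreasing in $n$, the cardinalities converge. $\square$

*Proof of Theorem 2:* It suffices to show that $\operatorname{Rad}C=\operatorname{Rad}^{**}C$ for $C=S(P\cap F_0)$, where $P$ is a closed flat. In case (a) this is Lemma 3.1. In case (b), apply the projection to a center in $G^{**}$. In case (c), $P\cap F_0$ is symmetric about the point of $P$ nearest to $0$. Then $C$ is centrally symmetric, and both radii equal half its diameter. $\square$

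## 5. Extremal Problems and the Proof of Theorem 3

We must turn a set with different radii in $G$ and $G^{**}$ into a problem for which no choice of information removes the gap.

**Lemma 5.1:** *Let $\dim G=\infty$ and $n\ge1$. Let $C=\{a_j:j\ge1\}\subset G$ be bounded, and let $0<r<\operatorname{Rad}C$. Then there is a bounded linear $S:\ell_1\to G$ with*

$$R^{\rm wor}(n)\ge r,\qquad R^{**}(n)\le\operatorname{Rad}^{**}C.$$

*Proof:* Identify $\ell_1$ with $F=\ell_1\oplus_1\ell_1^{n-1}$, and put $a=\sup_j\|a_j\|$. For $f=(x,s)$ define

$$N_0f=\Big(\sum x_j,\,s\Big)\in\ell_1^n,\qquad S_0f=\sum x_ja_j.$$

We consider the operators $S=S_0+JN_0$, where $J:\ell_1^n\to G$ is linear. For $z\in G^{**}$, the approximation $(\sum x_j)z+JN_0f$ uses only $N_0f$, and its error on $F_0$ is at most $\sup_j\|a_j-z\|$. So every such $S$ has $R^{**}(n)\le\operatorname{Rad}^{**}C$.

Suppose that all of them have $R^{\rm wor}(n)<r$. Choose $0<\theta<1$ with $r':=r+2a\theta<\operatorname{Rad}C$. We claim that for every $n$-dimensional subspace $Y\subset G$ there are $g\in G$ and $z_j\in Y$ such that

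$$\|a_j+z_j-g\|\le r',\qquad\|z_j\|\le2(r'+a)\qquad\text{for all }j.\tag{5.1}$$

Choose $J$ with range $Y$ and $\|Jw\|\ge M\|w\|$ for all $w$, where $M=3(r/\theta+a)/\theta$. Take $N$ of cardinality $n$ with $R(N,F_0)<r$. Put $f_j=(1-\theta)(e_j,0)$, and let $P=f_1+D$ be the fibre of $N$ through $f_1$.

If $v\in D$ and $\|v\|\le\theta$, then $f_1\pm v\in P\cap F_0$, and so $\|Sv\|\le r$. Hence

$$\|N_0v\|\le M^{-1}(r/\theta+a)\|v\|=\tfrac\theta3\|v\|\qquad(v\in D).\tag{5.2}$$

On the $n$-dimensional space $X=\operatorname{span}(e_1)\oplus_1\ell_1^{n-1}$, the map $N_0$ is an isometry. Thus $X\cap D=\{0\}$. Since $\operatorname{codim}D\le n$, we get $F=X\oplus D$.

Let $w_j\in X$ be the unique vector with $f_j+w_j\in P$, so that $w_1=0$. Apply (5.2) to $f_j+w_j-f_1$, using $N_0f_j=N_0f_1$. This gives $\|w_j\|\le\frac\theta3(2+\|w_j\|)$, and hence $\|w_j\|\le\theta$. Therefore $f_j+w_j\in P\cap F_0$, and the points

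$$S(f_j+w_j)=(1-\theta)a_j+S_0w_j+JN_0w_j+JN_0f_1$$

lie in one ball of radius $r$. This gives the first part of (5.1), with $z_j=JN_0w_j$. The second part follows from the first because $z_1=0$.

By Dvoretzky's theorem [D], for each $k$ there is an $nk$-dimensional subspace of $G$ with a Euclidean norm satisfying $|x|\le\|x\|\le2|x|$. Split it into $k$ orthogonal subspaces of dimension $n$, and average (5.1) over these $k$ choices of $Y$. For each $j$, the average of the vectors $z_j$ has norm at most $4(r'+a)/\sqrt k$. Thus

$$\operatorname{Rad}C\le r'+4(r'+a)/\sqrt k,$$

which is false for large $k$. $\square$

*Proof of Theorem 3:* (i) Each set $S(P\cap F_0)$ is bounded and separable, and passing to a dense subset changes neither radius. Lemma 3.1 thus gives $R^{\rm wor}(n)\le\kappa(G)R^{**}(n)$.

If $1\le\kappa<\kappa(G)$, then $G$ is infinite dimensional, and there are a bounded countable $C$ and a number $r$ with $\kappa\operatorname{Rad}^{**}C<r<\operatorname{Rad}C$. Lemma 5.1 gives a linear problem on $\ell_1$ with $R^{\rm wor}(n)>\kappa R^{**}(n)$. Now apply Theorem 1.

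(ii) The reflexive case follows from Lemma 3.1. If $G$ is not reflexive, a theorem of James [J] gives bounded sequences $x_i\in G$ and $g_l\in G^*$ with $g_l(x_i)=1$ for $l\le i$ and $g_l(x_i)=0$ for $l>i$. A weak\* cluster point of $(g_l)$ vanishes on every $x_i$. After subtracting it, we may assume that $0$ is a weak\* cluster point.

Put $x_0=0$ and $a_j=2(x_j-x_{j-1})$. Then $g_l(a_j)$ equals $2$ for $l=j$ and $0$ otherwise. Choose $\eta>0$ with $\eta\|a_j-x_i\|\le1$ for all $i,j$, and consider the equivalent norm

$$\|x\|'=\max\Big(\eta\|x\|,\ \sup_l|g_l(x)|\Big).$$

For $j\le i$ we have $\|a_j-x_i\|'\le1$, so finite subsets of $\{a_j\}$ have radius at most $1$. But for every $x\in G$,

$$\sup_j\|a_j-x\|'\ge\sup_j(2-g_j(x))\ge2.$$

Hence $\kappa=2$ for this norm. $\square$

## 6. Rates of Convergence: Proof of Theorems 4 and 5

In this section $S$ is linear. We use Grünbaum's inequality in the form $\Pr(X\ge\mathbb EX)\ge1/e$, valid for real random variables with log-concave law [LV]. Lebesgue and Gaussian measures are log-concave, and log-concavity is preserved by conditioning on convex sets and by continuous affine maps [B1].

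**Lemma 6.1:** *Let $u$ be a bounded random vector in $F$ with log-concave law. Let $C,C'\subset F$ be bounded Borel sets with $\Pr(f+u\in C')>1-1/e$ for every $f\in C$. Then $\operatorname{Rad}SC\le\operatorname{Rad}SC'$.*

*Proof:* Suppose $SC'$ lies in the ball with center $x$ and radius $r$. Let $f\in C$ and $g\in G^*$ with $\|g\|\le1$. The variable $X=g(S(f+u)-x)$ is log-concave, and $\Pr(X>r)<1/e$. Hence $\mathbb EX\le r$. It follows that $SC$ lies in the ball with center $x-S\mathbb Eu$ and radius $r$. $\square$

*Proof of Theorem 4:* Let $\mu(A)\ge1-\delta$ and $(e\delta)^{1/d}<\epsilon<1$. Given $N$, apply Lemma 4.1 with $V=F$, $Z=F_0\setminus A$, $U=\epsilon F_0$ and $\eta=1/e$. Lemma 6.1 then applies to $C=P\cap(1-\epsilon)F_0$ and $C'=Q\cap A$. So $(1-\epsilon)R^{\rm wor}(n)\le R(N,A)$, which proves the inequality.

For the example, let $S:\ell_1^d\to\ell_1^{n+1}$ be the coordinate projection. Every fibre through $0$ contains a pair of opposite unit vectors supported in the first $n+1$ coordinates. Thus $R^{\rm wor}(n)=1$. Reading $f_2,\dots,f_{n+1}$ leaves error $|f_1|$, and $\mu(|f_1|>s)=(1-s)^d$. Take $s=1-\delta^{1/d}$. $\square$

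We recall some standard Gaussian facts (see [Bo]). Write $|\cdot|$ for the norm of $H$, which is dense in $F$. The ball $H_0$ is compact in $F$.

Let $Q$ be a closed flat of finite codimension with direction $D$. It meets $H$; let $c(Q)$ be its point of least $H$-norm. Let $\gamma_D$ be the centered Gaussian measure on $D$ with Cameron–Martin space $H\cap D$, and let $\gamma_Q$ be its translate by $c(Q)$. For flats with the same direction, $c(Q-P)=c(Q)-c(P)$.

Suppose $L$ is nonzero on $D$, and put $D'=D\cap\ker L$. Choose $v\in H\cap D$ orthogonal to $H\cap D'$ with $|v|=1$. The slices $Q_t=c(Q)+tv+D'$ satisfy

$$|c(Q_t)|^2=|c(Q)|^2+t^2,\qquad\gamma_Q=\mathbb E\,\gamma_{Q_\xi},\tag{6.1}$$

where $\xi$ is standard normal.

Finally, let $p,q>1$ with $1/p+1/q=1$. For a Gaussian measure $\nu$, a vector $h$ in its Cameron–Martin space, and a Borel function $g\ge0$, the Cameron–Martin formula and Hölder's inequality give

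$$\Big(\int g(x+h)^{1/p}\,d\nu(x)\Big)^p\le e^{q|h|^2/2}\int g\,d\nu.\tag{6.2}$$

Our step-by-step use of (6.2) resembles the adaptive composition of Rényi divergences in [FZ].

*Proof of Theorem 5:* By scaling,

$$W_n(T)\le W_n(T')\le(T'/T)\,W_n(T)\qquad(0<T\le T').\tag{6.3}$$

*The lower bound.* By (6.3), it suffices to show that $(1-\epsilon)W_n(T)\le R(N,A)$ whenever $0<T<\tau-b$ and $\mu(A)\ge1-\delta$. Put

$$Z=F_0\setminus A,\qquad U=\epsilon F_0,\qquad p=\frac{T+b}b,\qquad q=\frac{T+b}T.$$

We build a shadow of $N$ in which all pairs satisfy

$$e^{q(T^2-|c(P)|^2)/2}\,\gamma_Q(Z)<\big(\gamma_{Q-P}(U)/e\big)^p.\tag{6.4}$$

This holds at level $0$, because $\gamma(Z)\le e^{-\tau^2/2}$, $\gamma(U)/e=e^{-b^2/2}$, and $qT^2+pb^2=(T+b)^2<\tau^2$.

Assume (6.4) for $(P,Q)$, and consider a slice $P_y$. Note that $Q_{y+t}-P_y=(Q-P)_t$. If (6.4) failed for $(P_y,Q_{y+t})$ for every $t$, then (6.1) and the one dimensional case of (6.2) would give

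$$\begin{aligned}\big(\gamma_{Q-P}(U)/e\big)^p&\le e^{q(T^2-|c(P)|^2-y^2)/2}\Big(\mathbb E\big[\gamma_{Q_{y+\xi}}(Z)^{1/p}\big]\Big)^p\\&\le e^{q(T^2-|c(P)|^2)/2}\,\gamma_Q(Z).\end{aligned}$$

This contradicts (6.4), so a suitable slice of $Q$ exists.

Now let $(P,Q)$ be a pair of fibres with direction $D$, and let $C=P\cap(1-\epsilon)F_0\cap TH_0$. Each $f\in C$ has the form $c(P)+h$, with $h\in H\cap D$ and $|h|^2\le T^2-|c(P)|^2$. By (6.2) and (6.4),

$$\gamma_{Q-P}(Z-f)=\gamma_Q(Z-h)<\gamma_{Q-P}(U)/e.$$

Let $u$ have law $\gamma_{Q-P}(\,\cdot\mid U)$. Then $f+u\in Q\cap F_0$, and $\Pr(f+u\in Z)<1/e$. Lemma 6.1 gives $\operatorname{Rad}SC\le\operatorname{Rad}S(Q\cap A)$. Hence

$$(1-\epsilon)W_n(T)\le R_n((1-\epsilon)F_0\cap TH_0)\le R(N,A).$$

*The upper bound.* Put $T=\tau+b+\sqrt{n+1}$ and $K=(1+\epsilon)(F_0\cap TH_0)$. Fix $N$ of cardinality $n$ and $\theta>0$. We first replace $N$ by a Borel shadow $N'$.

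For each cell $Q$ of $N$ whose functional $L$ is nonconstant on it, fix $v_Q\in(\theta/n)K$ in the direction of $Q$ with $Lv_Q>0$. This is possible because $K$ is absorbing in $H$. Start with $u=0$. If $Q=P+u$, attach to a slice $P'$ the slice $P'+u+sv_Q$, where $s\in[0,1)$ is chosen so that the value of $L$ on that slice lies in $(Lv_Q)\mathbb Z$.

By induction, only countably many cells $Q$ occur, and $Q$ and $u$ are Borel functions of the data. At the last level $u\in\theta K$, so

$$R(N',K)\le R(N,(1+\theta)K).$$

Let $D(f)$ be the direction of the fibre of $N'$ through $f$, and set

$$A'=\{f\in F:f\in TH_0+(D(f)\cap\epsilon F_0)\},\qquad A=A'\cap F_0.$$

These sets are Borel, since $D(f)$ takes countably many values and $TH_0+(D\cap\epsilon F_0)$ is closed for each of them. Every $f\in A$ is within $\epsilon$ of a point of $K$ in the same fibre. Thus

$$R(N',A)\le R(N,(1+\theta)K)+\epsilon\|S\|.\tag{6.5}$$

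We now estimate $\gamma(A')$. Let $f$ have law $\gamma$, and iterate (6.1) along $N'$. Given its fibre $P$, with direction $D$, the vector $f$ has law $\gamma_P$. Moreover, $|c(P)|^2$ is stochastically dominated by $\xi_1^2+\dots+\xi_n^2$, where $\xi_0,\dots,\xi_n$ denote independent standard normal variables.

The measure $\gamma$ is a mixture of translates of $\gamma_D$. By Anderson's inequality, translating a symmetric convex set cannot increase its centered Gaussian measure. Hence

$$\gamma_D(\epsilon F_0)\ge\gamma(\epsilon F_0)\ge e^{-b^2/2}\ge\Phi(-b),$$

where $\Phi$ is the normal distribution function. The Gaussian isoperimetric inequality [B2] then gives

$$\gamma_D\big((D\cap sH_0)+(D\cap\epsilon F_0)\big)\ge\Phi(s-b)\ge\Pr(|\xi_0+b|\le s),\qquad s\ge0.$$

Apply this with $s^2=T^2-|c(P)|^2$ on the fibres where that number is nonnegative. We obtain

$$\gamma(A')\ge\Pr\Big((\xi_0+b)^2+\sum_{i=1}^n\xi_i^2\le T^2\Big)\ge\Pr\Big(\Big(\sum_{i=0}^n\xi_i^2\Big)^{1/2}\le\sqrt{n+1}+\tau\Big).$$

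By Gaussian concentration, the last probability is at least $1-e^{-\tau^2/2}=1-\delta\gamma(F_0)$. Hence $\mu(A)\ge1-\delta$. Taking the infimum over $N$ in (6.5) and letting $\theta\to0$ proves the upper bound.

The final assertion follows from the two bounds, (6.3) and $W_n\le\|S\|$, by letting first $\delta\to0$ and then $\epsilon\to0$. $\square$

*Proof of Corollary 6:* Here $\|S\|=1$ and $|h|=\|h'\|_{L^2}$. We use the classical estimates $-\log\gamma(\|f\|_{L^p}\le\epsilon)\asymp\epsilon^{-2}$ as $\epsilon\to0$, for $p=1$ and $p=\infty$ (see [LS]).

Extend functions by zero to the negative axis, and put $Mf(t)=\frac T2\int_{t-2/T}^tf$. Then $M$ maps $F_0$ into $F_0\cap TH_0$, and $\|S-SM\|\le1/T$. Using the information $N\circ M$ gives $R^{\rm wor}(n)\le W_n(T)+1/T$. Take $\epsilon=c_1/\tau$, with $c_1$ so large that $b\le\tau/2$ for small $\delta$. Theorem 5 yields

$$R^{\rm wor}(n)-R_\delta^{\rm prob}(n)\le(c_1+2)/\tau\qquad\text{for all }n.$$

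Conversely, if $f\in F_0$ and $\|Sf\|>1-\epsilon$, then $f$ is within $2\epsilon$ in $L^1$ of one of the constants $\pm1$. By Anderson's inequality, this event has $\gamma$-measure at most $2\gamma(\|f\|_{L^1}\le2\epsilon)$. That is at most $e^{-\tau^2/2}$ when $\epsilon=c_2/\tau$, with $c_2>0$ a small constant and $\delta$ small. Hence $R_\delta^{\rm prob}(0)\le1-c_2/\tau$, while $R^{\rm wor}(0)=1$. $\square$
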